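# On the width of semialgebraic linear systems containing strict inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The width of a convex semialgebraic set is the least $k$ such that the set can be described, with auxiliary variables, by finitely many convex semialgebraic constraints, each involving at most $k$ affine functions. We compare the width of the solution set of a consistent semialgebraic system of weak and strict linear inequalities with the width of its closure. If the closure is described by copies of finitely many given sets of dimension at most four, then the width of the solution set is bounded by a constant depending only on those sets. This fails in dimension five. For every $m$ there is a system with polynomial coefficients whose solution set has as its closure the product of $m$ copies of a fixed five-dimensional convex body, and has width of order $m$, the largest possible order.

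## 1. INTRODUCTION

We consider consistent systems in $\mathbb R^n$ of the form

$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ \ a_t'x>b_t,\ t\in S\},$$

with possibly infinite index sets. We write $F$ for the solution set of $\sigma$, and $\overline F$ for that of the relaxed system, in which every inequality is weak. We assume that $\sigma$ is *semialgebraic*, i.e., that the two sets of coefficient vectors, indexed by $W$ and by $S$, are semialgebraic. This holds, for instance, for polynomial coefficients on semialgebraic index sets. The sets $F$ obtained in this way are the non-empty semialgebraic sets which are evenly convex in the sense of Fenchel [7] (see also [10]).

Goberna, Jornet and Rodríguez [8] showed that $\overline F=\operatorname{cl}F$, that

$$[x,y[\ \subset F\quad\text{for all }x\in F,\ y\in\overline F,\tag{1.1}$$

and that $F$ is obtained from $\overline F$ by removing exposed faces. They deduced that much of the geometry of $F$ can be read from the relaxed system. They also observed that projections of evenly convex sets need not be evenly convex, so auxiliary variables increase the expressive power of these systems. We ask whether $F$ inherits from $\overline F$ a property which is basic in modelling: *if the relaxed system breaks into small subsystems, can $\sigma$ be broken into small subsystems too, with the help of auxiliary variables?*

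A *block* is a non-empty convex semialgebraic set, closed or not. A *description* of a set $C\subset\mathbb R^n$ is an equality

$$C=\{x\mid \text{there is }z\in\mathbb R^N\text{ such that }A_j(x,z)\in C_j,\ j=1,\dots,l\},\tag{1.2}$$

where $C_j\subset\mathbb R^{k_j}$ is a block, $k_j\ge1$, and $A_j$ is an affine map. Its *width* is $\max_j k_j$. The numbers $l$ and $N$ are finite but otherwise unrestricted. The least width of a description of $C$ is denoted by $w(C)$. Clearly $w(F)\le n$, and $w(F)=1$ if $\sigma$ is finite.

Descriptions of closed sets by closed cones are the lifts of [9]. Fawzi [5] and Averkov [1] obtained lower bounds for the size of the blocks when these are cones of positive semidefinite matrices, and Saunderson [13] extended their argument to arbitrary closed convex cones. These bounds come from neighborliness properties of closed sets, and do not distinguish $F$ from $\overline F$. For linear matrix inequalities, passing to the closure never increases the required matrix size (Corollary 1.9 in [15]). The closest result in the opposite direction is due to Netzer (Theorem 3.8 in [11]): semidefinite representability survives the removal of all the faces which miss a given semidefinitely representable subset. His construction takes a representation of that subset as input, so it gives no bound in terms of the closure alone.

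We show that the answer depends on the dimension of the blocks, and changes between four and five. In Section 2 we prove that, for every finite family $\mathcal X$ of blocks of dimension at most four, there is a constant $c(\mathcal X)$ such that $w(F)\le c(\mathcal X)$ whenever $\overline F$ has a description with blocks from $\mathcal X$. In Section 3 we construct systems with $\overline F=\Sigma^m$, where $\Sigma$ is the five-dimensional set of positive semidefinite $3\times3$ matrices of trace one. In Section 4 we prove that these systems satisfy

$$w(\overline F)\le5\qquad\text{and}\qquad \lfloor m/12288\rfloor\le w(F)\le5m .$$

Thus every description of $F$ has a constraint whose number of arguments is a fixed fraction of $\dim F$.

Our notation follows [8]. A prime denotes transposition, and $\operatorname{conv}$, $\operatorname{cone}$, $\operatorname{aff}$, $\operatorname{cl}$ and $\operatorname{rint}$ have their usual meaning (conic hulls contain the origin). We use the following standard facts on semialgebraic sets [2, 4].

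* Projections, convex hulls and conic hulls of semialgebraic sets are semialgebraic.
* Points can be chosen semialgebraically from the non-empty members of a semialgebraic family, and representatives can be chosen semialgebraically for a semialgebraic equivalence relation. The finite members of such a family have bounded cardinality.
* The domain of a semialgebraic map is a finite disjoint union of analytic cells on which the map is analytic. Cells are locally closed.
* The usual fibre dimension formula holds, and semialgebraic sets of less than full dimension are nowhere dense.

The *rank* of a linear system is the dimension of the span of its vectors $a_t$. The first result shows that the width measures the decomposability of linear systems.

**PROPOSITION 1.1.** *Let $C$ be a block. Let $k$ be the least positive integer such that $C$ is a projection of the solution set of a finite union of semialgebraic linear systems of rank at most $k$. Then $w(C)\le k\le w(C)+1$.*

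**Proof.** A consistent semialgebraic system of rank at most $k$ is a constraint $A_j(x,z)\in C_j$ with $C_j\subset\mathbb R^k$. This gives the first inequality. For the second, it suffices to show that every block $B$ is the projection of a closed block with one more coordinate.

Split $B$ into cells $B_i$, and let $Q$ be the union of the closed sets

$$\{(y,s)\mid y\in B_i,\ s\ge\|y\|^2+1/\operatorname{dist}(y,(\operatorname{cl}B_i)\setminus B_i)\},$$

where the last term is zero if $B_i$ is closed. Then $\operatorname{conv}Q$ projects onto $B$.

To see that it is closed, take a convergent sequence of convex combinations $\sum_\kappa\lambda_\kappa(y_\kappa,s_\kappa)$ of a fixed number of points of $Q$ (Carathéodory's Theorem). The products $\lambda_\kappa s_\kappa\ge0$ are bounded, so we may assume that they converge, as do the weights. If $\lambda_\kappa$ has a positive limit, a subsequence of $(y_\kappa,s_\kappa)$ converges in $Q$. If $\lambda_\kappa\to0$, then $\|\lambda_\kappa y_\kappa\|^2\le\lambda_\kappa^2s_\kappa\to0$. Hence the limit is obtained from a point of $\operatorname{conv}Q$ by increasing its last coordinate, and so it belongs to $\operatorname{conv}Q$. ∎

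## 2. BLOCKS OF DIMENSION AT MOST FOUR

Given a block $X$ and $b\in X$, let

$$\Phi(b)=\{a\in X\mid b+\varepsilon(b-a)\in X\text{ for some }\varepsilon>0\}.$$

This is the face of $X$ having $b$ in its relative interior, and $\Phi(b)=X\cap\operatorname{aff}\Phi(b)$. We call $X$ *equational* if there are finitely many pairs of vector-valued semialgebraic maps $\varphi_i,\psi_i$ on $X$, $i=1,\dots,e$, such that

$$a\in\Phi(b)\iff\varphi_i(a)=\psi_i(b)\text{ for some }i.\tag{2.1}$$

**PROPOSITION 2.1.** *Every block of dimension at most four is equational.*

**Proof.** It is enough to express $\{(a,b)\mid a\in\Phi(b)\}$ as a finite union of sets

$$\{(a,b)\in A\times B\mid\varphi(a)=\psi(b)\},\tag{2.2}$$

with $A,B\subset X$ and $\varphi,\psi$ semialgebraic. Indeed, we can extend $\varphi$ and $\psi$ by zero, add to $\varphi$ a coordinate equal to $0$ on $A$ and $1$ elsewhere, and add to $\psi$ a coordinate equal to $0$ on $B$ and $2$ elsewhere. Products $A\times B$ are of the form (2.2).

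Choose semialgebraically a point $c(b)\in\operatorname{rint}\Phi(b)$ depending only on the face $\Phi(b)$. Then $a\in\Phi(b)$ if and only if $c(a)\in c(\Phi(b))$. When $\dim\Phi(b)\le1$, the set $c(\Phi(b))$ has at most three points. Enumerating them semialgebraically, we obtain three sets (2.2) which account for all these $b$.

The proper faces of dimension at least two have disjoint relative interiors. These lie in the relative boundary of $X$, whose dimension is at most three. Hence

$$\Theta=\{c(b)\mid\dim\Phi(b)\ge2\}$$

has dimension at most one. Split $\Theta$ into finitely many points and analytic arcs on which the orthogonal projector onto the span of $\{1\}\times\Phi(\theta)$ is an analytic function of $\theta$. A point $\theta$ contributes the product $\Phi(\theta)\times c^{-1}(\theta)$.

Let $\Lambda$ be one of the arcs, and let $a\in X$. The set

$$\{\theta\in\Lambda\mid a\in\Phi(\theta)\}=\{\theta\in\Lambda\mid a\in\operatorname{aff}\Phi(\theta)\}$$

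is semialgebraic and is the zero set of an analytic function. So it is either $\Lambda$ or finite. The points $a$ of the first kind contribute a product. For those of the second kind, enumerate the finite set by boundedly many partial semialgebraic maps $\varphi_i(a)$. The condition $a\in\Phi(b)$, for $c(b)\in\Lambda$, then says that $\varphi_i(a)=c(b)$ for some $i$. ∎

We now associate a new block $\widehat X$ with each equational block $X\subset\mathbb R^k$. Composing each coordinate with $s\mapsto s+\sqrt{1+s^2}$, we may assume that the maps in (2.1) have positive coordinates. Let $V$ be the space of functions on $X$ spanned by the affine functions and by the polynomials of degree at most $e$ in the coordinates of $\varphi_1,\dots,\varphi_e$. Let $u$ be a map on $X$ whose finitely many components span $V$, the first $k+1$ components of $u(a)$ being $(1,a)$. Define

$$\widehat X=\{(b,y)\in X\times\operatorname{cone}u(X)\mid(1,b)-(y_1,\dots,y_{k+1})\in\operatorname{cone}(\{1\}\times X)\}.$$

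This is a block, and

$$(b,\varepsilon u(b))\in\widehat X\quad\text{for }b\in X,\ 0\le\varepsilon\le1.\tag{2.3}$$

Moreover,

$$(b,y)\in\widehat X\ \Longrightarrow\ y\in\operatorname{cone}u(\Phi(b)).\tag{2.4}$$

Indeed, if $y=\sum\lambda_\kappa u(a_\kappa)$ with all $\lambda_\kappa>0$, then $b$ is a convex combination of points of $X$ in which every $a_\kappa$ has positive weight.

The next proof replaces products of functions by new variables, as in the method of Sherali and Adams [16].

**PROPOSITION 2.2.** *Let $\sigma$ be a consistent semialgebraic system such that $\overline F$ has a description with equational blocks $X_1,\dots,X_l$. Then $F$ has a description whose blocks are among $\widehat X_1,\dots,\widehat X_l$, $[0,+\infty[$ and $]0,+\infty[$.*

**Proof.** Let $A_j$ be the affine maps of the given description, and let $\varphi_{ji},\psi_{ji},e_j,V_j,u_j$ be the data associated with $X_j$. Put

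$$P=\{v=(x,z)\mid A_j(v)\in X_j,\ j=1,\dots,l\},\qquad Q=\{(x,z)\in P\mid x\in F\}.$$

Since $Q$ projects onto $F$, it suffices to describe $Q$.

For $\iota=(i_1,\dots,i_l)$, with $1\le i_j\le e_j$, define

$$\varphi_\iota(v)=(\varphi_{ji_j}(A_j(v)))_{j},\qquad \psi_\iota(v)=(\psi_{ji_j}(A_j(v)))_{j}.$$

Suppose that $\varphi_\iota(v)=\psi_\iota(\bar v)$, with $v\in Q$ and $\bar v\in P$. By (2.1), $\bar v+\varepsilon(\bar v-v)\in P$ for small $\varepsilon>0$, and then (1.1) gives $\bar v\in Q$. Therefore

$$\psi_\iota(\bar v)\notin\varphi_\iota(Q)\quad\text{for all }\iota\text{ and all }\bar v\in P\setminus Q.\tag{2.5}$$

Let $H_\iota$ be a non-empty finite set of non-zero polynomials whose signs determine membership in $\varphi_\iota(Q)$. Split $Q$ into finitely many non-empty sets $Q_c$ on which all the functions $h\circ\varphi_\iota$, $h\in H_\iota$, have constant sign. Consider the products of functions $|h_\iota\circ\varphi_\iota|$, with $h_\iota\in H_\iota$ and at most one factor for each $\iota$, including the empty product. Each is either positive or identically zero on $Q_c$. Let $\mathcal P_c$ be the finite set of the positive ones.

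Let $\mathcal M$ be the set of monomials in the coordinates of the maps $\varphi_\iota$ of degree at most $\sum_\iota\max_{h\in H_\iota}\deg h$. For each $c$ we introduce two unknowns: a scalar $s_c$, and a linear form $L_c$ on the finite-dimensional space of functions on $Q_c$ spanned by $\mathcal P_c$ and by the components of the maps $\mu\cdot(u_j\circ A_j)$, $\mu\in\mathcal M$. We claim that $\bar v\in Q$ if and only if the following constraints can be satisfied:

$$
\begin{aligned}
&\big(A_j(\bar v),\,L_c(\mu\cdot(u_j\circ A_j))\big)\in\widehat X_j&&\text{for all }c,\ j,\ \mu\in\mathcal M,\\
&0\le s_c\le L_c(f)&&\text{for all }c,\ f\in\mathcal P_c,\\
&\textstyle\sum_cs_c>0.
\end{aligned}\tag{2.6}
$$

Here $L_c$ acts componentwise. These constraints have the required form.

If $\bar v\in Q_c$, take for $L_c$ a small positive multiple of the evaluation at $\bar v$, take $s_c>0$ small, and set the other unknowns to zero. Then (2.6) holds by (2.3).

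Conversely, assume that (2.6) holds and $\bar v\notin Q$. The first line gives $\bar v\in P$. Fix $c$ with $s_c>0$. By (2.5), for each $\iota$ there is $h_\iota\in H_\iota$ whose sign at $\psi_\iota(\bar v)$ differs from its sign on $\varphi_\iota(Q_c)$. Hence, on $Q_c$ and for a suitable constant sign,

$$f:=\pm\prod_\iota\big(h_\iota\circ\varphi_\iota-h_\iota(\psi_\iota(\bar v))\big)=\prod_\iota\big(|h_\iota\circ\varphi_\iota|+|h_\iota(\psi_\iota(\bar v))|\big)>0 .$$

Expanding the second product, we see that $f$ is a non-zero non-negative combination of members of $\mathcal P_c$. So $L_c(f)>0$.

Now write each factor of the first product as a combination of the coordinates of $\varphi_\iota-\psi_\iota(\bar v)$, with coefficients which are polynomials in $\varphi_\iota$ of degree less than $\deg h_\iota$, and expand. Each resulting term contains, for every $\iota$, a coordinate of

$$\varphi_{ji_j}\circ A_j-\psi_{ji_j}(A_j(\bar v))$$

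for some $j$. We say that the pair $(j,i_j)$ is selected.

In each term there is a $j$ for which all of $(j,1),\dots,(j,e_j)$ are selected. Otherwise, choosing an unselected pair for every $j$ would give an $\iota$ which selects nothing. The term is therefore a linear combination of functions $\mu\cdot(g\circ A_j)$, where $\mu\in\mathcal M$ and $g$ is a product of one coordinate of $\varphi_{ji}-\psi_{ji}(A_j(\bar v))$ for each $i=1,\dots,e_j$.

Such a $g$ belongs to $V_j$, and it vanishes on $\Phi(A_j(\bar v))$ by (2.1). By (2.4) and (2.6), $L_c(\mu\cdot(g\circ A_j))=0$. Thus $L_c(f)=0$, a contradiction. ∎

**COROLLARY 2.1.** *For every finite family $\mathcal X$ of blocks of dimension at most four, there is a constant $c(\mathcal X)$ such that $w(F)\le c(\mathcal X)$ for every consistent semialgebraic system, in any number of variables, for which $\overline F$ has a description with blocks from $\mathcal X$.*

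**Proof.** By Propositions 2.1 and 2.2, we can take the largest ambient dimension of the sets $\widehat X$, $X\in\mathcal X$. ∎

**EXAMPLE 2.1.** A block of any dimension is equational if each of its proper faces has finitely many faces. Indeed, the sets $c(\Phi(b))$ in the proof of Proposition 2.1 are then of bounded cardinality for $b\notin\operatorname{rint}X$, and the remaining pairs form the product $X\times\operatorname{rint}X$. Hence Euclidean balls and second-order cones may also be included in $\mathcal X$.

## 3. A SYSTEM WITH FIVE-DIMENSIONAL BLOCKS

Fix integers $D\ge2$ and $m\ge12288D$, and let $r=32D$. Let $E$ be the space of real polynomials in one variable of degree at most $2r$, and let $p_1,\dots,p_m\in E$ be as in Proposition 3.1 below. Put

$$S=\Big\{\theta=(t,q)\in\mathbb R\times\mathbb R^m\ \Big|\ \sum_\nu q_\nu=0\Big\},\qquad h_\nu(\theta)=(p_\nu(t),-1,q_\nu)' .$$

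The unknown is an $m$-tuple $Y=(Y_1,\dots,Y_m)$ of symmetric $3\times3$ matrices of trace one, regarded as a point of $\mathbb R^{5m}$. The system is

$$\sigma=\Big\{h'Y_\nu h\ge0,\ h\in\mathbb R^3,\ \nu=1,\dots,m;\ \ \sum_\nu h_\nu(\theta)'Y_\nu h_\nu(\theta)>0,\ \theta\in S\Big\}.\tag{3.1}$$

Every tuple of positive definite matrices of trace one solves $\sigma$, and $\overline F=\Sigma^m$.

To explain the construction, let $Y_\nu$ be a positive multiple of $v_\nu v_\nu'$, with $v_\nu=(x_\nu,y_\nu,1)'$. The strict inequality of index $\theta$ fails exactly when

$$y_\nu=x_\nu p_\nu(t)+q_\nu\quad\text{for all }\nu,$$

that is, when $m$ points of the plane lie on $m$ corresponding lines. Summing these equations gives $f_x(t)=\sum_\nu y_\nu$, where

$$f_x=\sum_\nu x_\nu p_\nu .$$

We shall use solutions of $\sigma$ for which this equation has no real root but has $r$ pairs of almost real roots. The two propositions of this section will imply that small blocks cannot distinguish these roots from real ones. The first is a dimension count of the kind used by Valiant [17] to show that generic matrices are rigid.

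**PROPOSITION 3.1.** *There exist $p_1,\dots,p_m$ spanning $E$ with the following property. Suppose that distinct reals $\tau_i$, vectors $\alpha_i,u_\nu,w_\nu\in\mathbb R^D$ and linear forms $\ell_i$ on $E$ satisfy*

$$(\alpha_i'u_\nu)\,p_\nu(\tau_i)+\alpha_i'w_\nu=\ell_i(p_\nu),\qquad i=1,\dots,r,\ \ \nu=1,\dots,m.\tag{3.2}$$

*Then there are a set $I\subset\{1,\dots,r\}$ with $|I|=8D$ and sets $J_i\subset\{1,\dots,m\}$, $i\in I$, such that:*

(i) *$|J_i|<m/2$, and $\alpha_i'u_\nu$ takes the same value for all $\nu\notin J_i$;*

(ii) *there are no linearly independent linear forms $\lambda_i$ on $E$ and vectors $\gamma_i\in\mathbb R^D$, $i\in I$, with $\lambda_i(p_\nu)=\gamma_i'w_\nu$ for all $i\in I$ and $\nu\notin J_i$.*

**Proof.** We define two semialgebraic families of subsets of $E$.

The first has parameters $(\tau_i,\alpha_i,\ell_i)_{i\le r}$. For $u\in\mathbb R^D$, let $T_u:E\to\mathbb R^r$ be the linear map

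$$T_up=\big((\alpha_i'u)\,p(\tau_i)-\ell_i(p)\big)_i .$$

Let $\mathcal E_1$ consist of those $p$ for which there are $u,w\in\mathbb R^D$ with $\operatorname{rank}T_u\ge3D$ and $T_up=-(\alpha_i'w)_i$. For fixed $(u,w)$, these $p$ form a set of codimension at least $3D$. Hence $\mathcal E_1$ has codimension at least $D$.

The second has parameters $(\lambda_i,\gamma_i)_{i\le8D}$, with the $\lambda_i$ linearly independent. Let $\mathcal E_2$ consist of those $p$ for which there is $w\in\mathbb R^D$ such that $\lambda_i(p)\ne\gamma_i'w$ for at most $6D$ indices $i$. It is the inverse image, under a linear map onto $\mathbb R^{8D}$, of finitely many subspaces of dimension at most $7D$. So its codimension is also at least $D$.

Each family has at most $3r^2$ real parameters. Put $e=3r^2/D=3072D\le m/4$. The $(e+1)$-tuples of points lying in a common member of one of the families form a semialgebraic set of dimension at most

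$$3r^2+(e+1)(\dim E-D)<(e+1)\dim E .$$

We can therefore choose $p_1,\dots,p_m$ spanning $E$ so that each member of either family contains $p_\nu$ for at most $e$ indices $\nu$.

Assume (3.2), and let $R=\{\nu\mid p_\nu\in\mathcal E_1\}$, so that $|R|\le e$. For $\nu\notin R$, (3.2) forces $\operatorname{rank}T_{u_\nu}<3D$. Fix $\nu_0\notin R$, and put

$$J_i=\{\nu\mid\alpha_i'u_\nu\ne\alpha_i'u_{\nu_0}\},\qquad i=1,\dots,r .$$

The evaluations at $\tau_1,\dots,\tau_r$ are linearly independent on $E$. Hence the rank of $T_{u_\nu}-T_{u_{\nu_0}}$ is the number of sets $J_i$ containing $\nu$. For $\nu\notin R$ this number is at most $6D$.

It follows that $\sum_i|J_i\setminus R|\le6Dm$, so at most $24D$ indices $i$ have $|J_i\setminus R|\ge m/4$. Any set $I$ of $8D$ of the remaining indices satisfies (i). If (ii) failed, the corresponding set $\mathcal E_2$ would contain $p_\nu$ for all $\nu\notin R$. This is impossible, since $m-e>e$. ∎

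For $\tau\in\mathbb R^r$, let $g_\tau(t)=\prod_i(t-\tau_i)$. Since $x\mapsto f_x$ is onto $E$, the set

$$M=\Big\{\xi=(\tau,x,y)\ \Big|\ \tau_1<\dots<\tau_r,\ \ f_x=g_\tau^2,\ \ \sum_\nu y_\nu=0\Big\}$$

is an analytic manifold, on which $\xi\mapsto\tau$ is a submersion. For $\xi\in M$ and $\mu\in\{1,\dots,m\}$, define a curve in $S$ by

$$\Gamma_\mu(\xi,t)=\big(t,\ (y_\nu-x_\nu p_\nu(t))_\nu+f_x(t)e_\mu\big),\tag{3.3}$$

where $e_\mu$ is the $\mu$-th unit vector of $\mathbb R^m$. All $m$ curves pass through the points

$$\theta_i(\xi)=\big(\tau_i,(q_{i\nu})_\nu\big),\qquad q_{i\nu}=y_\nu-x_\nu p_\nu(\tau_i),\qquad i=1,\dots,r.$$

The next result says that, while keeping $D$ functions of $\xi$ fixed, we can move one of these points along most of the curves.

**PROPOSITION 3.2.** *Let $O\subset M$ be non-empty and open, and let $\eta:O\to\mathbb R^D$ be analytic. Then there exist $\xi=(\tau,x,y)\in O$, an index $i$, and a set $J\subset\{1,\dots,m\}$ with $|J|<m/2$, with the following property. For every $\mu\notin J$ and every real $t$ sufficiently close to $\tau_i$, some $\tilde\xi\in O$ satisfies*

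$$\eta(\tilde\xi)=\eta(\xi)\qquad\text{and}\qquad\theta_i(\tilde\xi)=\Gamma_\mu(\xi,t).$$

**Proof.** Consider the finite list consisting of the components of $\eta$ and the functions $\tau_i,x_\nu,y_\nu,q_{i\nu}$. Choose $\xi\in O$ near which every map formed from functions of this list has constant rank. All differentials below are linear forms on the tangent space of $M$ at $\xi$.

Differentiating $f_x=g_\tau^2$ gives

$$f_{dx}=-2\sum_i\frac{g_\tau^2}{t-\tau_i}\,d\tau_i .$$

The polynomials $g_\tau^2/(t-\tau_i)$ are linearly independent, so the $d\tau_i$ are combinations of the $dx_\nu$. We can thus write

$$d\eta=\sum_\nu(w_\nu\,dx_\nu+u_\nu\,dy_\nu),\qquad u_\nu,w_\nu\in\mathbb R^D .$$

The tangent space contains every vector with $d\tau=0$, $f_{dx}=0$ and $\sum_\nu dy_\nu=0$. This has the following consequence.

(∗) *If $\sum_\nu(a_\nu dx_\nu+b_\nu dy_\nu)$ is a combination of the $d\tau_i$, then $b_\nu$ does not depend on $\nu$, and $a_\nu=\lambda(p_\nu)$ for some linear form $\lambda$ on $E$. The sum then equals $\lambda(f_{dx})$.*

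Let $U_i$ be the subspace of those $\alpha\in\mathbb R^D$ for which some linear form $\ell$ on $E$ satisfies

$$(\alpha'u_\nu)p_\nu(\tau_i)+\alpha'w_\nu=\ell(p_\nu)\quad\text{for all }\nu.$$

Avoiding finitely many proper subspaces, choose $\alpha_i\in U_i$ so that $\alpha_i'u_\nu=\alpha_i'u_\mu$ only if $\alpha'u_\nu=\alpha'u_\mu$ for all $\alpha\in U_i$. Proposition 3.1 provides sets $I$ and $J_i$.

*Step 1: moving $\tau_i$.* Suppose that, for every $i\in I$, $d\tau_i$ is the sum of a form $\gamma_i'd\eta$ and a combination of the $dx_\nu,dy_\nu$ with $\nu\in J_i$. By (∗), $d\tau_i=\lambda_i(f_{dx})$, where $\lambda_i(p_\nu)=\gamma_i'w_\nu$ for $\nu\notin J_i$. The $\lambda_i$ are linearly independent because the $d\tau_i$ are. This contradicts Proposition 3.1(ii).

So we can fix $i\in I$, and $J=J_i$, such that $d\tau_i$ is not a combination of the differentials of $\eta$ and of $x_\nu,y_\nu$, $\nu\in J$. By the constant rank theorem, there is a continuous curve $\xi(t)$ in $O$, with $\xi(\tau_i)=\xi$, along which these functions are constant and the $i$-th root equals $t$.

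*Step 2: moving the coordinates outside $J$.* Let

$$Z=\{(0,q)\in S\mid q_\nu=0\text{ for }\nu\in J\},\qquad\Psi=(\eta,\theta_i).$$

We claim that the range of $d\Psi$ contains $\{0\}\times Z$. A linear form on $\mathbb R^D\times S$ which annihilates this range is given by a relation

$$\alpha'd\eta=c\,d\tau_i+\sum_\nu c_\nu\,dq_{i\nu}.$$

Modulo $d\tau_i$, we have $dq_{i\nu}=dy_\nu-p_\nu(\tau_i)\,dx_\nu$. By (∗), $\alpha'u_\nu-c_\nu$ is constant in $\nu$, and $\alpha'w_\nu+c_\nu p_\nu(\tau_i)=\lambda(p_\nu)$ for some linear form $\lambda$. Since evaluation at $\tau_i$ is a linear form on $E$, it follows that $\alpha\in U_i$. By the choice of $\alpha_i$ and Proposition 3.1(i), $\alpha'u_\nu$ is constant outside $J$, and hence so is $c_\nu$. Thus the form annihilates $\{0\}\times Z$, which proves the claim.

The claim is equivalent to saying that the rank of $\Psi$ exceeds that of $(\eta,\tau_i,(q_{i\nu})_{\nu\in J})$ by $\dim Z$. It therefore holds at all points near $\xi$. So $\Psi$ maps a small neighbourhood of $\xi$ onto a submanifold which is everywhere tangent to the fixed subspace $\{0\}\times Z$. Near $\Psi(\xi)$, this submanifold is invariant under small translations in that subspace.

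Finally, let $\mu\notin J$. By Step 1, $\Psi(\xi(t))=(\eta(\xi),\theta_i(\xi(t)))$, and $\Gamma_\mu(\xi,t)-\theta_i(\xi(t))$ belongs to $Z$ and tends to zero as $t\to\tau_i$. Hence $(\eta(\xi),\Gamma_\mu(\xi,t))\in\Psi(O)$ for $t$ close to $\tau_i$. ∎

## 4. LINEAR GROWTH OF THE WIDTH

We keep the notation of Section 3. A description of $F$ yields, for each $\theta\in S$, a certificate that the face exposed by the inequality of index $\theta$ has been removed. We obtain it by repeated separation, as in facial reduction [3]. The use of semialgebraically chosen certificates near a point where they are smooth follows Scheiderer [14] and Fawzi [6].

**PROPOSITION 4.1.** *Suppose that the solution set of (3.1) has a description (1.2) with $C_j\subset\mathbb R^{D-1}$ for all $j$. Put*

$$\tilde A_j=(1,A_j),\qquad K_j=\{\lambda(1,c)\mid\lambda>0,\ c\in C_j\}.$$

*Then there exist a non-empty open set $S_0\subset S$, an integer $d\geq1$, an index $j_0$, and analytic maps $\omega_{sj}:S_0\to\mathbb R^D$ and $\rho_{s\nu}:S_0\to\mathbb R^3$, $s=1,\dots,d$, such that, for every $\theta\in S_0$:*

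(i) *$\sum_j\omega_{sj}(\theta)'\tilde A_j(Y,z)=\sum_\nu\rho_{s\nu}(\theta)'Y_\nu h_\nu(\theta)$ for all $s$ and all $(Y,z)$;*

(ii) *if $\eta\in K_j$ and $\eta'\omega_{\kappa j}(\theta)=0$ for all $\kappa<s$, then $\eta'\omega_{sj}(\theta)\ge0$;*

(iii) *no $\eta\in K_{j_0}$ satisfies $\eta'\omega_{sj_0}(\theta)=0$ for all $s$.*

**Proof.** Fix $\theta\in S$. The equations $Y_\nu h_\nu(\theta)=0$, $\nu=1,\dots,m$, define a non-empty affine manifold which misses $F$. Let $L$ be the linear span of the vectors $(\tilde A_j(Y,z))_j$, with $Y$ in this manifold and $z$ arbitrary. A point of $L$ with positive first coordinate is a positive multiple of one of these vectors. Hence $L$ misses $\prod_jK_j$.

Suppose that $\omega_{\kappa j}$ has been chosen for $\kappa<s$, and let

$$B_j=\{\eta\in K_j\mid\eta'\omega_{\kappa j}=0\text{ for all }\kappa<s\}.$$

If some $B_j$ is empty, we stop. Otherwise, by Theorem 11.2 in [12], some linear form $(\omega_{sj})_j$ vanishes on $L$ and is positive on $\operatorname{rint}\prod_jB_j$.

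Each $B_j$ is invariant under positive scaling, so $\omega_{sj}$ is non-negative on $B_j$. This is (ii). The left-hand side of (i) is an affine function vanishing wherever the equations $Y_\nu h_\nu(\theta)=0$ hold, which gives the vectors $\rho_{s\nu}$. At each step the dimension of the span of some $B_j$ decreases. So the process stops after at most $lD$ steps, and then (iii) holds.

There are finitely many possible pairs $(d,j_0)$, and conditions (i)–(iii) are semialgebraic. Hence one pair works on a non-empty open subset of $S$. There we choose the vectors semialgebraically, and they are analytic on a smaller open set. ∎

**PROPOSITION 4.2.** *The solution set of (3.1) satisfies $w(F)\ge D$.*

**Proof.** Assume the contrary. After adding zero coordinates to the blocks, we can apply Proposition 4.1.

*Step 1: placing the curves in $S_0$.* Take $(t^0,q^0)\in S_0$. Choose $x^0$ with $f_{x^0}=(t-t^0)^{2r}$, and put $y^0_\nu=q^0_\nu+x^0_\nu p_\nu(t^0)$. Then $\sum_\nu y^0_\nu=0$, and the right-hand side of (3.3) at $(x^0,y^0,t^0)$ equals $(t^0,q^0)$.

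There are points $(\tau,x,y^0)\in M$ with $x$ arbitrarily close to $x^0$ and all the $\tau_i$ arbitrarily close to $t^0$. By continuity, there are an open interval $\Delta$ and a non-empty open set $O\subset M$ such that

$$\tau_i\in\Delta\quad\text{and}\quad\Gamma_\mu(\xi,\Delta)\subset S_0\qquad\text{for all }\xi\in O\text{ and all }i,\mu .$$

*Step 2: vanishing at the points implies vanishing on most curves.* For $\xi\in O$ and $0\le s\le d$, define subspaces of $\mathbb R^D$ by

$$
\begin{aligned}
N_{sj}(\xi)&=\{\eta\mid\eta'\omega_{\kappa j}(\theta_i(\xi))=0\ \text{ for }1\le\kappa\le s,\ i=1,\dots,r\},\\
N^\mu_{sj}(\xi)&=\{\eta\mid\eta'\omega_{\kappa j}(\Gamma_\mu(\xi,t))=0\ \text{ for }1\le\kappa\le s,\ t\in\Delta\}.
\end{aligned}
$$

Clearly $N^\mu_{sj}(\xi)\subset N_{sj}(\xi)$. Their dimensions are upper semicontinuous in $\xi$, so we may shrink $O$ to make all of them constant. Then the set

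$$G_{sj}=\{\mu\mid N^\mu_{sj}(\xi)=N_{sj}(\xi)\}$$

does not depend on $\xi\in O$. We claim that

$$|G_{sj}|>m/2.\tag{4.1}$$

Fix $\xi^0\in O$, and choose $\eta^0\in N_{sj}(\xi^0)$ outside the proper subspaces $N^\mu_{sj}(\xi^0)$, $\mu\notin G_{sj}$. Let $\eta(\xi)$ be the orthogonal projection of $\eta^0$ onto $N_{sj}(\xi)$. This map is analytic, because $N_{sj}(\xi)$ is the kernel of an analytic matrix of constant rank. On a neighbourhood of $\xi^0$ we have $\eta(\xi)\notin N^\mu_{sj}(\xi)$ for all $\mu\notin G_{sj}$.

Apply Proposition 3.2 on that neighbourhood, obtaining $\xi$, $i$ and $J$. For $\mu\notin J$, $\kappa\le s$ and $t$ close to $\tau_i$,

$$\eta(\xi)'\omega_{\kappa j}(\Gamma_\mu(\xi,t))=\eta(\tilde\xi)'\omega_{\kappa j}(\theta_i(\tilde\xi))=0 .$$

By analyticity the left-hand side vanishes on all of $\Delta$. Thus $\eta(\xi)\in N^\mu_{sj}(\xi)$, and so $\mu\in G_{sj}$. This proves (4.1).

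*Step 3: a solution of $\sigma$ and $r$ complex indices.* Fix $\xi=(\tau,x,y)\in O$. For small $\varepsilon>0$, put

$$y^\varepsilon=y-\varepsilon e_1,\qquad v_\nu=(x_\nu,y^\varepsilon_\nu,1)',\qquad Y_\nu^\varepsilon=\frac{v_\nu v_\nu'}{v_\nu'v_\nu}.$$

For every $\theta=(t,q)\in S$ we have

$$\sum_\nu v_\nu'h_\nu(\theta)=g_\tau(t)^2+\varepsilon>0 .$$

So some $v_\nu'h_\nu(\theta)$ is non-zero, and $Y^\varepsilon\in F$. Choose $z^\varepsilon$ such that $\eta_j:=\tilde A_j(Y^\varepsilon,z^\varepsilon)\in K_j$ for all $j$.

Let $\zeta_i$ be a complex root of $g_\tau^2+\varepsilon$ which tends to $\tau_i$ as $\varepsilon\to0$, and put

$$\beta_i=\big(\zeta_i,\ (y_\nu^\varepsilon-x_\nu p_\nu(\zeta_i))_\nu\big).$$

This point belongs to the complexification of $S$, tends to $\theta_i(\xi)$, and satisfies $v_\nu'h_\nu(\beta_i)=0$ for all $\nu$. The maps $\omega_{sj}$ and $\rho_{s\nu}$ extend holomorphically to small balls centred at the points $\theta_i(\xi)$, and Proposition 4.1(i) remains valid there. Hence

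$$\sum_j\eta_j'\omega_{sj}(\beta_i)=0\qquad\text{for all }s\text{ and }i.\tag{4.2}$$

*Step 4: comparison with real indices.* For each $\mu$, the point $\xi^\mu=(\tau,x,y^\varepsilon+\varepsilon e_\mu)$ belongs to $O$ for small $\varepsilon$, and tends to $\xi$. Since $f_x(\zeta_i)=-\varepsilon$,

$$\beta_i=\Gamma_\mu(\xi^\mu,\zeta_i).\tag{4.3}$$

We claim that, for $\varepsilon$ small enough, the inequality

$$\sum_{\kappa\le s}\sum_i\big|\eta'\omega_{\kappa j}(\beta_i)-\eta'\omega_{\kappa j}(\theta_i(\xi^\mu))\big|\le\frac12\sum_{\kappa\le s}\sum_i\big|\eta'\omega_{\kappa j}(\theta_i(\xi^\mu))\big|\tag{4.4}$$

holds for all $s$, $j$, $\mu\in G_{sj}$ and all $\eta\in\mathbb R^D$.

First let $\eta\in N_{sj}(\xi^\mu)=N^\mu_{sj}(\xi^\mu)$ and $\kappa\le s$. The function $t\mapsto\eta'\omega_{\kappa j}(\Gamma_\mu(\xi^\mu,t))$ is holomorphic on a disc centred at $\tau_i$ whose radius does not depend on $\varepsilon$, and it vanishes for real $t$. By (4.3), $\eta'\omega_{\kappa j}(\beta_i)=0$. Consequently, neither side of (4.4) changes when an element of $N_{sj}(\xi^\mu)$ is added to $\eta$.

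We may thus assume that $\eta$ is orthogonal to $N_{sj}(\xi^\mu)$. The matrix defining this kernel is continuous and has constant rank on $O$. So the right-hand side of (4.4) is at least $c\|\eta\|$, with $c>0$ independent of small $\varepsilon$. The left-hand side is at most $\|\eta\|$ times a quantity tending to zero, because $\beta_i$ and $\theta_i(\xi^\mu)$ have the same limit. This proves the claim, and we fix such an $\varepsilon$.

In particular, (4.4) shows that, for $\mu\in G_{sj}$,

$$\eta'\omega_{\kappa j}(\beta_i)=0\text{ for all }\kappa\le s\text{ and all }i\quad\Longrightarrow\quad\eta\in N_{sj}(\xi^\mu).\tag{4.5}$$

*Step 5: the contradiction.* We prove by induction on $s$ that $\eta_j'\omega_{sj}(\beta_i)=0$ for all $i$ and $j$. Assume this for all smaller values of $s$.

By (4.1), we can choose $\mu(j)\in G_{s-1,j}\cap G_{sj}$ for each $j$. By (4.5), $\eta_j\in N_{s-1,j}(\xi^{\mu(j)})$. Proposition 4.1(ii) then gives

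$$c_{ij}:=\eta_j'\omega_{sj}(\theta_i(\xi^{\mu(j)}))\ge0 .$$

In (4.4), applied to $\eta_j$ and $\mu(j)$, all the terms with $\kappa<s$ vanish. Using (4.2), we obtain

$$\sum_{i,j}c_{ij}=\Big|\sum_{i,j}\big(\eta_j'\omega_{sj}(\beta_i)-c_{ij}\big)\Big|\le\frac12\sum_{i,j}c_{ij}.$$

Hence every $c_{ij}$ is zero, and (4.4) yields $\eta_j'\omega_{sj}(\beta_i)=0$. This completes the induction.

Finally, take $\mu\in G_{dj_0}$. By (4.5), the vector $\eta_{j_0}\in K_{j_0}$ belongs to $N_{dj_0}(\xi^\mu)$. This contradicts Proposition 4.1(iii) at the point $\theta_1(\xi^\mu)\in S_0$. ∎

**COROLLARY 4.1.** *For every positive integer $m$ there is a consistent linear system in $\mathbb R^{5m}$, with polynomial coefficients and semialgebraic index sets, such that $\overline F=\Sigma^m$ and*

$$\lfloor m/12288\rfloor\le w(F)\le5m .$$

*In particular, "four" cannot be replaced by "five" in Corollary 2.1.*

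**Proof.** Let $D=\lfloor m/12288\rfloor$. If $D\ge2$, apply Proposition 4.2. Otherwise the weak inequalities in (3.1) suffice. The upper bound is obtained by taking $F$ itself as the only block. ∎

**REMARKS**

4.1. No finite list of blocks describes all the semialgebraic evenly convex sets whose closure is a power of $\Sigma$. By Propositions 2.1 and 2.2, such a list exists for the powers of any closed block of dimension at most four.

4.2. The construction uses the incidence between points and lines of the plane, which appears in $\Sigma$ as the incidence between extreme points and two-dimensional faces. A two-parameter family of two-dimensional faces needs a boundary of dimension at least four. This is what the proof of Proposition 2.1 excludes in lower dimension.

4.3. The polynomials $p_\nu$ only have to avoid a nowhere dense set, so they can be taken with rational coefficients. We give no explicit choice, and the constant $12288$ has not been optimized.

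4.4. The constant $c(\mathcal X)$ in Corollary 2.1 depends on the blocks, and we do not know whether an absolute constant would do. Nor do we know whether the powers of every closed block which is not equational are the closures of semialgebraic evenly convex sets of unbounded width.
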